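# What Weighted Gradients Can Gain in Distributed Optimization over Delaying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the continuous-time proportional-integral algorithm in which each agent evaluates its gradient at a weighted combination of its own state and the delayed states of its neighbors. The local costs are smooth and strongly convex with condition number $\kappa\ge2$, and all links share one unknown delay. Performance is measured by the product of the exponential convergence rate and the allowable delay. If all agents give the same weight to their own state, no choice of gains and neighbor weights raises this product, capped at one, above $140/\sqrt\chi$, where $\chi$ is the eigenvalue ratio of the Laplacian. For symmetric links and fixed $\kappa$, the unweighted algorithm already attains this order. Agent-dependent weights remove the barrier. On every strongly connected directed network of diameter $\delta$, explicit link and gradient weights give a product of at least $c/(\kappa^3\delta^2)$, whatever the number of agents. This holds for constant delays, and for varying delays that preserve message order and decrease slowly enough. On a binary tree with $N$ agents and fixed $\kappa$, the product rises from $O(N^{-1/2})$ to at least $c/\log^2N$.

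**Keywords:** Distributed optimization; Communication delay; Delay margin; Directed graphs; Multi-agent systems.

## I. Introduction

In distributed optimization, networked agents minimize a sum of private costs by exchanging information with their neighbors. The proportional-integral (PI) algorithm [1], [2] is a basic continuous-time method for this task. Each agent stores two vectors, broadcasts one of them, and uses fixed gains. With communication delays, high gains cause instability and low gains cause slow convergence. For consensus on undirected graphs, the largest Laplacian eigenvalue limits the delay and the smallest nonzero one limits the rate [3].

Yang, Liu and Wang [4] gave linear matrix inequalities for the convergence of the delayed PI algorithm. Hatanaka et al. [5] changed the messages by a scattering transformation and obtained convergence for all constant delays on undirected graphs. Rahimi [6] kept the messages and moved the point at which each gradient is evaluated, using negative weights on delayed neighbor states. In a five-agent example the allowable delay rose from $0.64$ to $0.82$, convergence became faster, and larger gains were predicted for larger networks. The convergence analysis and both examples of [6] use the same self-weight for all agents.

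It is known that symmetric averaging is slow on graphs with bottlenecks, even when the diameter is small. In synchronous discrete time this can be avoided by rescaled consensus [7], agent-dependent step sizes [8], or separate messages for states and gradients [9]. An accelerated method on a spanning tree needs only $O(\delta\sqrt\kappa)$ rounds to halve the error [10]. These results do not say what a fixed-gain flow with one broadcast vector can do under an unknown delay.

This paper asks how much the weights of [6] can improve rate and delay tolerance together. The contributions are as follows.

(1) With a common self-weight, the product of rate and allowable delay is bounded in terms of the Laplacian eigenvalue ratio, for arbitrary neighbor weights. For symmetric links and fixed $\kappa\ge2$ the bound is tight, so such weights gain only a factor bounded independently of the network.

(2) With self-weights that grow with the weighted degree, the same algorithm converges globally on every strongly connected directed network. With suitable link weights, the guaranteed product depends only on the diameter and $\kappa$. The delay may be constant, or order-preserving and slowly decreasing.

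To our knowledge, (1) is the first converse for this family, and (2) is its first guarantee that is independent of network size at fixed diameter. Both concern this family of flows; we do not improve the round complexity of [10].

Section II states the problem and Section III the results. Sections IV and V discuss their use and give examples. Section VI concludes, and Section VII contains the proofs.

## II. Problem Statement and Preliminaries

Consider $N\ge2$ agents on a directed graph. The link weights satisfy $a_{ij}\ge0$, and $a_{ij}>0$ only if $i\ne j$ and agent $i$ receives from agent $j$. The links of positive weight form a strongly connected graph, and the weights are balanced:
$$D_i:=\sum_j a_{ij}=\sum_j a_{ji}.$$
Write $A=[a_{ij}]$, $D=\operatorname{diag}(D_i)$, $L=D-A$ and $J=\mathbf 1\mathbf 1^T/N$. The scale of $L$ can be absorbed in the gains, so we take $\sum_iD_i=N$ unless stated otherwise. Matrices act on stacked vectors agent by agent, and $|\cdot|$ is the Euclidean norm.

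Each cost $f_i:\mathbb R^n\to\mathbb R$ is $m$-strongly convex with an $\ell$-Lipschitz gradient, and $\kappa=\ell/m\ge2$. Let $x^*$ minimize $\sum_if_i$, and put $F(y)=\sum_if_i(y_i)$. With $x_d(t)=x(t-d(t))$, the algorithm of [6] is
$$
\dot z=\gamma Lx_d,\qquad \dot x=-\alpha\nabla F(y)-z-\beta Lx_d,\qquad
y_i=w_a^ix_i+\sum_{j\ne i}w_n^{ij}(x_d)_j. \tag{1}
$$
The gradient weights are real and satisfy $w_a^i+\sum_jw_n^{ij}=1$, with $w_n^{ij}=0$ unless $i$ receives from $j$. We call $w_a^i$ the *self-weight*. The gains satisfy $\alpha,\gamma>0$ and $\beta\ge0$; unlike [6], we allow $\beta=0$. The initial history of $x$ is continuous and $Jz(0)=0$, so $Jz\equiv0$.

A solution *has rate* $\rho>0$ if $|x_i(t)-x^*|\le Ke^{-\rho t}$ for all $i$ and some $K$. A choice of gains and weights *achieves* $(\rho,\bar d)$ if every solution has rate $\rho$, for all $n$, all admissible costs and all constant delays in $[0,\bar d]$. Rescaling time preserves $\rho\bar d$, so this product is the quantity to maximize. Throughout, $c$ denotes a positive absolute constant.

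Two network parameters are needed. The first is
$$\chi=\lambda_{\max}/\lambda_{\min},$$
where $\lambda_{\max}$ and $\lambda_{\min}$ are the largest and smallest moduli of the nonzero eigenvalues of $L$. For the second, put
$$\Pi=I+D,\qquad |u|_\Pi=|\Pi^{1/2}u|,\qquad |u|_*=|\Pi^{-1/2}u|,$$
and let $\nu>0$ be the largest number such that
$$|Lu|_*\ge\nu\,|u-Ju|_\Pi\quad\text{for all }u. \tag{2}$$
This is a degree-weighted version of the singular-value gap studied in [11].

**Lemma 1** [12], [13]. If $M(\zeta)$ is a matrix polynomial, then the spectral radius $\operatorname{sr}M(\zeta)$ attains its maximum over $|\zeta|\le1$ on $|\zeta|=1$.

**Lemma 2.** For all $u$,
$$|u|_*\le|u|\le|u|_\Pi,\qquad |Au|_*\le|u|_\Pi,\qquad |Ju|_\Pi\le2|u|_*,$$
and $\nu\le2$. If $k\nu>1$, then $R=(I+kL)^{-1}$ has nonnegative entries, $JR=RJ=J$, and
$$|(R-J)u|_\Pi\le\frac{3}{k\nu-1}|u|_*. \tag{3}$$

*Proof.* See the appendix.

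## III. Main Results

### A. A common self-weight

The first theorem allows the neighbor weights to be signed, asymmetric, arbitrarily large and unrelated to $L$.

**Theorem 3.1.** Suppose that $w_a^i$ has the same real value for all agents. If (1) achieves $(\rho,\bar d)$, then
$$\min\{\rho\bar d,1\}\le\frac{140}{\sqrt\chi}.$$

*Proof.* See the appendix.

The weight matrix need not commute with $L$, so the system does not split into modes. Such noncommuting damping can push the decay rate of a fixed oscillator system above its lowest natural frequency [14]. The proof shows that this cannot be done to any large extent when the curvature and the delay are uncertain.

**Theorem 3.2.** Let $L$ be symmetric, and take $y=x$. For every $\bar d>0$ there are gains for which every solution of (1) has rate
$$\frac{c}{(\kappa+\sqrt{\kappa\chi})\,\bar d}$$
under every measurable delay $0\le d(t)\le\bar d$.

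*Proof.* See the appendix.

For symmetric $L$ and fixed $\kappa$, the best capped product with a common self-weight is therefore $\Theta(\chi^{-1/2})$. The unweighted algorithm attains it.

### B. Agent-dependent self-weights

For $k>0$, consider the weights
$$w_a^i=1+kD_i,\qquad w_n^{ij}=-ka_{ij}. \tag{4}$$

**Theorem 3.3.** Let $L$ be any Laplacian as in Section II, not necessarily symmetric. Let $\bar d>0$ and $k\ge100\kappa/\nu$. Use (4) and
$$\alpha=\frac1{mk\bar d},\qquad\beta=0,\qquad\gamma=\frac{10^{-5}}{\kappa k\bar d^{\,2}}.$$
Then every solution of (1) has rate
$$\rho=\frac{10^{-5}}{4\kappa^2k\bar d}$$
under every Lipschitz delay with $0\le d(t)\le\bar d$ and $-1/(5k)\le\dot d(t)\le1$ almost everywhere. In particular, the product $c\nu/\kappa^3$ is achievable.

*Proof.* See the appendix.

**Corollary 3.1.**

(a) Every strongly connected directed graph of diameter $\delta$ has balanced link weights with $\nu\ge1/(72\delta^2)$. With these, (1) achieves
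$$\rho\bar d\ge\frac{c}{\kappa^3\delta^2}.$$

(b) For given link weights, let $\lambda_{\rm rw}$ be the random-walk gap, that is, the largest number with $u^TLu\ge\lambda_{\rm rw}\min_b\sum_iD_i(u_i-b)^2$ for all $u$. Then $\nu\ge\lambda_{\rm rw}\min_iD_i/18$.

*Proof.* See the appendix.

The link weights in (a) count shortest paths through a root. Olesker-Taylor and Zanetti [15] used similar tree weights for continuous-time Markov chains on undirected graphs.

### C. A limit for all weights

Some dependence on distance is unavoidable. The next result adapts the alternating-chain argument of [16], [10] to asymptotic rates in dimension two.

**Theorem 3.4.** Suppose that there are two disjoint sets of at least $N/4$ agents each, and that every directed path from either set to the other has at least $\Delta$ arcs. If (1) achieves $(\rho,\bar d)$ with any gains and weights, then $\rho\bar d\le(\log12)/\Delta$.

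*Proof.* See the appendix.

## IV. Benefit and Application

**Benefit.** With (4), a slowly moving trajectory satisfies
$$y_i\approx x_i+k(Lx_d)_i+kD_id\,\dot x_i .$$
The last term adds the matrix $\alpha kD_id\,\nabla^2f_i$ to the coefficient of $\dot x_i$. This is the implicit Hessian damping known for single-agent flows [17], produced here by the delay. Heavily loaded agents receive more of it, so they can carry strong links while the other agents remain fast. A common self-weight cannot make this distinction.

**Application.** Agent $i$ needs only its own link weights and the common gains. By Corollary 3.1(b), reweighting the links is often unnecessary. Consider undirected networks with equal link weights, bounded average degree, and a random-walk gap bounded below. At fixed $\kappa$, the weights (4) give a product bounded below, however large the hubs are.

## V. Examples

Table I gives the supremum of $\rho\bar d$ over gains, link weights and gradient weights, for fixed $\kappa\ge2$ and $N\to\infty$.

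**TABLE I. Best product of rate and allowable delay**

| Network | Common self-weight | Arbitrary self-weights |
|---|---|---|
| Star, $N$ odd | $\Theta(N^{-1/2})$ | $\Theta(1)$ |
| Complete binary tree, $N=2^{j+1}-1$ | $O(N^{-1/2})$ | $\Omega(1/\log^2N)$ and $O(1/\log N)$ |
| Directed ring, $4\mid N$ | $\Theta(1/N)$ | $\Theta(1/N)$ |

**Example 1 (trees).** Balanced weights on a tree are symmetric. In both trees, removing the center leaves two equal groups with no link between them. Let $u$ be $1$ on one group, $-1$ on the other, and $0$ at the center. Then
$$(N-1)\lambda_{\min}\le u^TLu=D_{\rm center}\le\lambda_{\max},$$
so $\chi\ge N-1$ and Theorem 3.1 applies. Equal weights on the star give $\chi=N$, so Theorem 3.2 matches this bound. The last column follows from Corollary 3.1(a) and from Theorem 3.4, applied to the leaves of the two groups.

**Example 2 (directed ring).** Here $D=I$ and $\nu=\sin(\pi/N)$, and the weights (4) have a common self-weight. Theorem 3.4 applies to two opposite quarters of the ring, with $\Delta\ge N/4$. Hence the linear dependence on $\nu$ in Theorem 3.3 cannot be improved in general.

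## VI. Conclusions

With a common self-weight, weighted gradients do not change how the product of rate and allowable delay scales with a symmetric network at fixed $\kappa\ge2$. With agent-dependent self-weights and suitable link weights, they give a guarantee governed by the diameter on every strongly connected network.

Three gaps remain. The worst case over networks of diameter $\delta$ lies between the orders $\delta^{-2}$ and $\delta^{-1}$. The powers of $\kappa$ are not shown to be optimal. Theorem 3.3 does not cover rapidly decreasing delays. In addition, the constants are conservative, and we have not studied the effect of large self-weights on measurement noise.

## VII. Appendix

In the proofs of the theorems we rescale time so that $\bar d=1$. This multiplies $\alpha,\beta,\rho$ and $z$ by $\bar d$, and $\gamma$ by $\bar d^{\,2}$.

### Proof of Lemma 2

The first inequalities hold because $\Pi\succeq I$. By Cauchy–Schwarz, $|(Au)_i|^2\le D_i\sum_ja_{ij}|u_j|^2$. Dividing by $1+D_i$, summing and using balance gives $|Au|_*\le|u|_\Pi$. Since also $|Du|_*\le|u|_\Pi$, we get $\nu\le2$. As $\operatorname{tr}\Pi=2N$,
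$$|Ju|_\Pi=\frac{\sqrt{2N}}N\Big|\sum_iu_i\Big|\le2|u|_* .$$

The series $R=\sum_{j\ge0}[(I+kD)^{-1}kA]^j(I+kD)^{-1}$ has nonnegative terms, and $JL=LJ=0$ gives $JR=RJ=J$. The vector $v=(R-J)u$ satisfies $Jv=0$ and $kLv=u-Ju-v$. By (2), $k\nu|v|_\Pi\le3|u|_*+|v|_\Pi$, which is (3). ∎

### Proof of Theorem 3.1

Replacing $\rho$ by $\min\{\rho,1\}$, assume $\rho\le1$. Let $w$ be the common self-weight and $W_n=[w_n^{ij}]$, with zero diagonal. Take $n=1$ and $f_i(x)=hx^2/2$, with $h\in[m,2m]$.

Since $W_n\mathbf 1=(1-w)\mathbf 1$, the pair $((I-J)x,z)$ obeys a closed linear system on $\mathbf 1^\perp\times\mathbf 1^\perp$. Its characteristic matrix on $\mathbf 1^\perp$ is
$$P(s,d)=(s^2+\sigma s)I+e^{-sd}(\Gamma+sB),$$
where $\sigma=\alpha hw$, $\Gamma=\gamma L$ and $B=(I-J)(\alpha hW_n+\beta L)$. Here $\Gamma$ is invertible. A null vector of $P(s,d)$ gives a solution proportional to $e^{st}$. Therefore
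$$P(s,d)\text{ is invertible for }\operatorname{Re}s>-\rho,\ \ d\in[0,1],\ \ h\in[m,2m]. \tag{5}$$

*Step 1: the largest eigenvalue.* Fix $h=m$. We claim that
$$\operatorname{sr}(\Gamma+sB)<|s^2+\sigma s|\quad\text{for imaginary }s\text{ with }|s|\ge2\pi .$$
The right side grows faster than the left. So if the claim fails, equality holds at some imaginary $s$ with $|s|\ge2\pi$. At that point $e^{-sd}$ covers the unit circle as $d$ ranges over $[0,1]$. Some $P(s,d)$ is then singular, contrary to (5).

Let $M(\zeta)=(1-\zeta^2)^2\Gamma+4\pi\zeta(1-\zeta^2)B$. For $\zeta=e^{i\theta}\ne\pm1$,
$$M(\zeta)=(1-\zeta^2)^2(\Gamma+sB),\qquad s=\frac{2\pi i}{\sin\theta},\qquad|1-\zeta^2|=\frac{4\pi}{|s|}.$$
Thus $\operatorname{sr}M\le16\pi^2(1+|\sigma|)$ on the unit circle. Lemma 1 at $\zeta=0$ gives
$$\gamma\lambda_{\max}\le158\,(1+\alpha m|w|). \tag{6}$$

*Step 2: varying the curvature.* Fix $d=0$. The reciprocals of the roots of $\det P(s,0)$ are the eigenvalues of
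$$C(h)=\begin{pmatrix}0&I\\-\Gamma^{-1}&-\Gamma^{-1}(\sigma I+B)\end{pmatrix},$$
which is affine in $h$. By (5), $\operatorname{sr}C(h)\le1/\rho$ on $[m,2m]$.

The function $h(\zeta)=m(6+\zeta+\zeta^{-1})/4$ maps the unit circle onto $[m,2m]$. It vanishes at $\zeta=-3+2\sqrt2$, whose modulus lies in $(1/6,1)$. Lemma 1, applied to $\zeta C(h(\zeta))$, gives $\operatorname{sr}C(0)\le6/\rho$.

At $h=0$ the gradient weights disappear from $P$. For each nonzero eigenvalue $\lambda$ of $L$, both roots of $s^2+\beta\lambda s+\gamma\lambda$ therefore have modulus at least $\rho/6$. Taking their product,
$$\gamma\lambda_{\min}\ge\rho^2/36. \tag{7}$$

*Step 3: varying the delay.* Fix $h=m$ again. For $|s|<\rho$, define
$$U(s)=\min_{\lambda\in\operatorname{spec}(\Gamma+sB)}\int_0^1\log\big|\lambda+(s^2+\sigma s)e^{s\theta}\big|\,d\theta .$$
By (5), the expressions inside the modulus never vanish, so $U$ is continuous. Outside a finite set, the eigenvalues are locally holomorphic, so $U$ is locally a minimum of finitely many harmonic functions. Isolated points are removable for continuous superharmonic functions [13]. Hence $U$ is superharmonic.

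Let $|s|=\rho/2\le1/2$. Then $\operatorname{Re}e^{s\theta}\ge1/2$ on $[0,1]$, and so $|e^{s\theta}-e^{s\theta_0}|\ge|s||\theta-\theta_0|/2$. For a given $\lambda$, let $\theta_0$ minimize the integrand. The triangle inequality gives
$$\big|\lambda+(s^2+\sigma s)e^{s\theta}\big|\ge\tfrac14|s|^2|s+\sigma|\,|\theta-\theta_0| .$$
Since $\int_0^1\log|\theta-\theta_0|\,d\theta\ge-\log(2e)$, we obtain
$$U(s)\ge\log\frac{\rho^2|s+\sigma|}{32e}.$$
The mean of $\log|s+\sigma|$ on this circle is at least $\log|\sigma|$. Also, $U(0)=\log(\gamma\lambda_{\min})$ is at least the mean of $U$. Thus
$$\gamma\lambda_{\min}\ge\rho^2\alpha m|w|/87. \tag{8}$$

By (7) and (8), $\rho^2(1+\alpha m|w|)\le123\,\gamma\lambda_{\min}$. Together with (6), this gives $\rho^2\chi\le123\cdot158<140^2$. ∎

### Proof of Theorem 3.2

Rescale $L$ so that $\lambda_{\max}=1$, and let $L^+$ be its pseudoinverse. Put $\varepsilon=1/100$ and
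$$r=\frac{\varepsilon^6}{\kappa+\sqrt{\kappa\chi}},\qquad\alpha=\frac rm,\qquad\beta=\varepsilon^3,\qquad\gamma=\varepsilon^5,\qquad G=\frac I\varepsilon+\frac r{4\gamma}L^+ .$$
Translate the optimal equilibrium to the origin; still $Jz=0$. With $\eta=x-x_d$, the system is
$$\dot x=-g-z-\beta L(x-\eta),\qquad\dot z=\gamma L(x-\eta).$$
Here $g$ is $\alpha$ times the translated gradient, so $g^Tx\ge r|x|^2$ and $|g|^2\le r\kappa\,g^Tx$. Define
$$E=|x|^2+\gamma^{-1}z^TL^+z,\qquad V=\tfrac12E+x^TGz,\qquad Q=g^Tx+\beta x^TLx+z^TGz .$$
The parameter choices give
$$r\kappa\|G\|\le2\varepsilon^5,\qquad\|GL\|\le2/\varepsilon,\qquad\sqrt\gamma\,\|GL^{1/2}\|\le2\varepsilon^{3/2}.$$
Hence $E/4\le V\le3E/4$. Moreover, $Q\ge rE/4$. Differentiation gives
$$\dot V=-Q-g^TGz-\beta z^TGLx+\gamma x^TGLx+\eta^T(\beta Lx-z+\beta GLz-\gamma GLx).$$
By Cauchy–Schwarz and the bounds above,
$$|g^TGz|\le\sqrt{2\varepsilon^5}\,Q,\qquad\beta|z^TGLx|\le\sqrt2\,\varepsilon Q,\qquad\gamma x^TGLx\le(\varepsilon+\tfrac14)Q .$$
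Each of $|g|$, $|z|$, $\beta|Lx|$, $\beta|GLz|$ and $\gamma|GLx|$ is at most $\sqrt{\varepsilon Q}$. Therefore
$$\dot V\le-\tfrac23Q+4\sqrt{\varepsilon Q}\,|\eta|\le-\tfrac12Q+24\varepsilon|\eta|^2,\qquad|\dot x|^2\le18\varepsilon Q+2\varepsilon^6|\eta|^2 .$$

For $t\ge1$, let $S=\int_{t-1}^t|\dot x|^2d\tau$ and $V_1=\int_{t-1}^t(\tau-t+1)|\dot x|^2d\tau$. Then $|\eta|^2\le S$, $V_1\le S$ and $\dot V_1=|\dot x|^2-S$. Consequently
$$\dot V+\dot V_1\le-\tfrac14Q-\tfrac12S\le-\tfrac r{12}(V+V_1),$$
and every solution has rate $r/24$. ∎

### Proof of Theorem 3.3

The proof combines a Popov-type estimate at each agent with a small-gain argument in the two weighted norms.

Dividing the costs by $m$, assume $m=1$. Subtract $x^*$ from each $x_i$ and $y_i$, and put $q_i=-kz_i-\nabla f_i(x^*)$. Then replace $f_i(u)$ by $f_i(x^*+u)-f_i(x^*)-\nabla f_i(x^*)^Tu$. The system becomes
$$k\dot x=q-\nabla F(y),\qquad\dot q=-\gamma kLx_d,\qquad y=(I+kD)x-kAx_d, \tag{9}$$
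with $Jq=0$. Note that $k\ge100$, $k\gamma=10^{-5}/\kappa$ and $\rho=\gamma/(4\kappa)$.

Let $f_i^*$ be the convex conjugate of $f_i$, and put $p_i=\nabla f_i^*(q_i)$. We have $\nabla f_i^*(0)=0$, and corresponding increments of $p_i$ and $q_i$ satisfy
$$\Delta p_i^T\Delta q_i\ge\max\{|\Delta p_i|^2,\ |\Delta q_i|^2/\kappa\}. \tag{10}$$
In particular, (9) gives $|y_i-p_i|\le k|\dot x_i|$. By Lemma 2,
$$|(R-J)u|_\Pi\le\frac{|u|_*}{33\kappa},\qquad|Ru|_\Pi\le3|u|_*,\qquad|(I-R)u|_*\le4|u|_* . \tag{11}$$

For a signal $u$ and $T>1$, write $\|u\|^2=\int_1^Te^{2\rho t}|u(t)|^2dt$. Define $\|u\|_\Pi$ and $\|u\|_*$ in the same way. Below, $K$ denotes constants that may depend on the network and the solution, but not on $T$.

*Step 1: $\dot q$ controls $\dot x$.* The state $x$ is $C^1$ for $t\ge0$, so $y$ is locally Lipschitz for $t\ge1$. Let
$$\Phi_i=f_i(y_i)+f_i^*(q_i)-q_i^Ty_i .$$
Since $\nabla f_i^*$ is $1$-Lipschitz, $0\le\Phi_i\le\frac12|q_i-\nabla f_i(y_i)|^2=\frac12k^2|\dot x_i|^2$. Almost everywhere,
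$$\dot\Phi_i=-k\dot x_i^T\dot y_i+(p_i-y_i)^T\dot q_i .$$
It follows that
$$\frac{d}{dt}\big(e^{2\rho t}\Phi_i\big)\le ke^{2\rho t}\big(\rho k|\dot x_i|^2-\dot x_i^T\dot y_i+|\dot x_i||\dot q_i|\big). \tag{12}$$

Put $v_i=\|\dot x_i\|$, $u_i=\|\dot q_i\|$ and $\theta=e^\rho\sqrt{1+1/(5k)}$. Since $0\le1-\dot d\le1+1/(5k)$, the substitution $\tau=t-d(t)$ gives
$$\Big\|\frac d{dt}(x_d)_j\Big\|\le\theta v_j+K .$$
Integrate (12) and insert the expression for $y$ from (9). This yields
$$(1+kD_i)v_i^2\le v_i\big(\rho kv_i+k\theta(Av)_i+u_i+K\big)+K .$$
Divide by $v_i$ if $v_i\ge1$, and enlarge $K$ otherwise. We obtain the entrywise inequality
$$(I+kL)v\le\rho kv+k(\theta-1)Av+u+K\mathbf 1 .$$
Multiply by the nonnegative matrix $R$, and use (11) and Lemma 2:
$$|v|_\Pi\le3k(\rho+\theta-1)|v|_\Pi+3|u|_*+K .$$
The parameters satisfy $k(\rho+\theta-1)\le1/6$. Hence
$$\|\dot x\|_\Pi\le6\|\dot q\|_*+K. \tag{13}$$

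*Step 2: comparison with exact averaging.* Define
$$b=(y-p)-(I+kD)(x-x_d).$$
Since $y=(I+kL)x_d+(I+kD)(x-x_d)$ and $kLR=I-R$,
$$x_d=R(p+b),\qquad\dot q=-\gamma(I-R)(p+b). \tag{14}$$
We have $I+kD\preceq k\Pi$ and $|x(t)-x_d(t)|_\Pi\le\int_0^1|\dot x(t-\tau)|_\Pi\,d\tau$. Thus
$$\|b\|_*\le k(1+e^\rho)\|\dot x\|_\Pi+K\le3k\|\dot x\|_\Pi+K .$$
By (13), (14) and (11), $\|b\|_*\le72k\gamma(\|p\|_*+\|b\|_*)+K$. Therefore
$$\|b\|_*\le\frac{10^{-3}}\kappa\|p\|_*+K. \tag{15}$$
Now write
$$\dot q=-\gamma(I-J)p+\xi,\qquad\xi=\gamma(R-J)p-\gamma(I-R)b .$$
Then $J\xi=0$, and (11) and (15) give
$$\|\xi\|_*\le\frac\gamma{25\kappa}\|p\|_*+K. \tag{16}$$

*Step 3: the response to $\xi$.* The perturbation $\xi$ is small only in the weak norm $|\cdot|_*$, whereas exact averaging is dissipative in the Euclidean norm. To connect the two, introduce the uncoupled system
$$\dot{\hat q}_i=-\gamma\hat p_i+\xi_i,\qquad\hat p_i=\nabla f_i^*(\hat q_i),\qquad\hat q(1)=0 .$$
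Differentiating $e^{2\rho t}|\hat q|_*^2/2$ and using (10) gives $(\gamma/\kappa-\rho)\|\hat q\|_*\le\|\xi\|_*$. Hence
$$\|\hat p\|_*\le\|\hat q\|_*\le\frac{2\kappa}\gamma\|\xi\|_* . \tag{17}$$

Let $\Delta p=p-\hat p$, $\Delta q=q-\hat q$ and $r=\Delta q+J\hat q$. Then $Jr=0$ and $\dot r=-\gamma(I-J)\Delta p$. By (10) and $\rho=\gamma/(4\kappa)$,
$$\rho|r|^2\le\frac\gamma2\Delta p^T\Delta q+\frac\gamma2|J\hat q|^2 .$$
Also, $r^T\dot r=-\gamma\Delta p^T(\Delta q+J\hat q)$. Using (10) once more,
$$\frac d{dt}\big(e^{2\rho t}|r|^2\big)\le\gamma e^{2\rho t}\big(-|\Delta p|^2+2|\Delta p||J\hat q|+|J\hat q|^2\big).$$
Integration and Lemma 2 give
$$\|\Delta p\|\le(1+\sqrt2)\|J\hat q\|+K\le5\|\hat q\|_*+K .$$
With (17) and (16), we conclude that
$$\|p\|_*\le6\|\hat q\|_*+K\le\frac{12\kappa}\gamma\|\xi\|_*+K\le\frac{12}{25}\|p\|_*+K .$$

Thus $\|p\|_*$ is bounded independently of $T$. By (13)–(15), the same holds for $\|\dot x\|$ and $\|x_d\|$, and hence for $\|x\|$. The derivative of $e^{2\rho t}|x|^2$ is then integrable on $[1,\infty)$, so $e^{\rho t}|x|$ is bounded. ∎

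### Proof of Corollary 3.1

For $u\in\mathbb R^N$ and $b\in\mathbb R$, Lemma 2 gives $|u-Ju|_\Pi\le3|u-b\mathbf 1|_\Pi$. Also, $u^TLu\le|u-Ju|_\Pi|Lu|_*$. Therefore
$$u^TLu\ge\mu\min_b|u-b\mathbf 1|_\Pi^2\ \text{ for all }u\quad\Longrightarrow\quad\nu\ge\mu/9. \tag{18}$$
Part (b) follows because $\Pi\preceq2D/\min_iD_i$.

For (a), fix a root $o$. For each $i\ne o$, join a shortest path from $o$ to $i$ and a shortest path back to form a closed walk. Give each arc a weight equal to the total number of times these walks traverse it. The weights are balanced. Denote their Laplacian by $\hat L$, their degrees by $\hat D_j$, and their mean degree by $\bar D\le2\delta$.

Let $E_i$ be half the sum of squared increments of $u$ along walk $i$. Balance gives $u^T\hat Lu=\sum_iE_i$. Every vertex $j$ on walk $i$ satisfies $(u_j-u_o)^2\le2\delta E_i$, and the walk has at most $2\delta$ steps. Hence
$$\sum_j\hat D_j(u_j-u_o)^2\le4\delta^2u^T\hat Lu,\qquad\bar D\sum_j(u_j-u_o)^2\le4\delta^2u^T\hat Lu .$$
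For $L=\hat L/\bar D$, (18) thus holds with $\mu=1/(8\delta^2)$. Apply Theorem 3.3 with $k=7200\kappa\delta^2$. ∎

### Proof of Theorem 3.4

Call the two sets $V_1$ and $V_2$, and take $n=2$ and $d\equiv1$. For $\varphi\in[0,2\pi]$, let $S_1$ and $S_2$ be the reflections of the plane in the lines at angles $\varphi/2$ and $0$. The functions $u_j(\varphi)=(\cos j\varphi,\sin j\varphi)^T$, $j\in\mathbb Z$, are orthonormal in $L^2(d\varphi/2\pi)$. They satisfy $S_1u_j=u_{1-j}$ and $S_2u_j=u_{-j}$.

Relabel $u_0,u_1,u_{-1},u_2,\dots$ as $v_0,v_1,v_2,v_3,\dots$. Then $S_1$ swaps $v_{2j}$ and $v_{2j+1}$, while $S_2$ fixes $v_0$ and swaps $v_{2j+1}$ and $v_{2j+2}$. Let $\Sigma_i$ equal $S_1$ on $V_1$, $S_2$ on $V_2$, and $0$ elsewhere. The costs
$$f_i(x)=\frac m4x^T(3I-\Sigma_i)x-\frac{3m}2v_0^Tx$$
have Hessians between $mI$ and $2mI$. Their minimizer is
$$x^*(\varphi)=\sum_{l\ge0}\Big(\frac{|V_1|S_1+|V_2|S_2}{3N}\Big)^lv_0 .$$
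Every term has nonnegative coefficients in the system $(v_j)$, so the coefficient of $v_j$ in $x^*$ is at least $12^{-j}$.

Start (1) from zero data, and regard its states as functions of $\varphi$. The span of $v_0,\dots,v_j$ can be enlarged only at an agent of $V_1$ if $j$ is even, and only at an agent of $V_2$ if $j$ is odd. Crossing an arc takes one time unit. At time $t$, all states therefore lie in the span of the $v_j$ with $j\le1+t/\Delta$. It follows that
$$\max_\varphi|x_i(t)-x^*(\varphi)|\ge12^{-2-t/\Delta}. \tag{19}$$

For each $\varphi$, the error on the subspace $Jz=0$ obeys a linear retarded equation with no characteristic root in $\operatorname{Re}s>-\rho$. Its growth bound is thus at most $-\rho$ [18]. At each fixed time, its solution operator is norm-continuous in $\varphi$. By compactness and the semigroup property, for every $\rho'<\rho$ the left side of (19) is at most $Ke^{-\rho't}$ for some $K$. Letting $t\to\infty$ and then $\rho'\uparrow\rho$ proves the claim. ∎
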